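# A Square-Root Law for the Number of Latent Variables in Block Synthesis of Gaussian Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract—** A nonsingular Gaussian vector can be synthesized at $n$ terminals by adding independent private noises to linear functions of shared latent variables. Producing many independent samples at once does not lower Wyner's common information per sample. We show that it can lower the *number* of latent variables per sample, and we find the largest possible gain. If exact synthesis needs $k_1$ latent variables for one sample and $\kappa$ per sample for long blocks, then $k_1\le\kappa^2/8+4\kappa^{5/3}$. The exponent $2$ and the constant $1/8$ are optimal: explicit circulant covariances have $k_1\ge n-\sqrt{8n}-1$ and $\kappa\le\sqrt{8n}$. Two classical obstructions to dimension reduction also weaken over blocks. Reiersøl's obstruction fails for exact synthesis on an open set of covariances. For infinitely many $n$, Ledermann's count is beaten by a linear margin on an open set, at any prescribed polynomial precision. For fully observed chains and trees, blocks give no gain in exact synthesis.

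**Keywords:** Factor Analysis, Common Information, Frisch Problem, Block Coding

## I. Introduction

Wyner's common information [1] is the least rate of shared randomness with which separate terminals can imitate a correlated source. For a Gaussian vector with covariance $\Sigma$, Moharrer and Wei [2] expressed it as *constrained minimum determinant factor analysis* (CMDFA): maximize $\log|D|$ over diagonal matrices $0\prec D\preceq\Sigma$. They then studied the rank of $\Sigma-D$, which counts the latent variables in use. They found that a latent star may need more than one, and that a Markov chain of length $n$ needs $n-1$ or $n-2$. Equal correlations were treated in [3] and general stars in [4].

Minimizing this rank is the Frisch problem [5]. Ledermann's bound [6], [7] says that almost every $\Sigma$ needs at least $n-\sqrt{2n}$ latent variables. Reiersøl's theorem [8], [5] says that $n-1$ are needed when $\Sigma^{-1}$ has positive entries. Computing the minimum is NP-hard [9].

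These rank results concern a single sample, whereas Wyner's problem concerns a block of independent samples. In a block, each terminal may correlate its own noise across time. This freedom saves no information, but it can save almost all of the latent variables.

*Example 1:* Let $n=1250$. Let $\Sigma$ be circulant, with eigenvalue $1-1/n$ at frequency $0$, eigenvalue $2$ at frequencies $\pm1,\dots,\pm24$, and eigenvalue $1$ elsewhere. Its CMDFA solution has $1249$ latent variables, and every exact factor model has at least $1153$. Yet $25$ independent samples can be synthesized exactly with $98$ latent variables per sample. The information rate exceeds Wyner's minimum by less than $0.03$ nats. These figures follow from Theorem 2.

Our main result is the sharp form of this phenomenon. We then ask whether gains occur on open sets of covariances, and whether they occur for the chains of [2].

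We know of no earlier study of the Frisch rank over independent copies. Decompositions into block-diagonal and low-rank matrices are studied in [10] as a recovery problem. The common information dimension of [11] is a different quantity, designed for singular sources. Savings from processing many instances together are familiar in circuit complexity [12] and index coding [13]. The earlier ideas used in our proofs are credited where they enter.

Section II defines the problem, Section III states the results, and Section IV concludes. The theorems are proved in the appendices.

## II. Problem Formulation

Throughout, $\Sigma\succ0$ is a real $n\times n$ matrix and $K=\Sigma^{-1}$. Logarithms are natural, and $\|\cdot\|$ is the operator norm.

A *generator* of block length $N$ with $k$ latent variables is a model
$$\mathbf X_i=A_i\mathbf Y+\mathbf Z_i\in\mathbb R^N,\qquad i=1,\dots,n,$$
where $\mathbf Y\sim\mathcal N(0,I_k)$ and the noises $\mathbf Z_i\sim\mathcal N(0,D_i)$ are mutually independent. It is *exact* if its output has covariance $\Sigma\otimes I_N$. The least $k$ for an exact generator is
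$$k_N(\Sigma)=\min\big\{\operatorname{rank}(\Sigma\otimes I_N-D):\ D=D_1\oplus\dots\oplus D_n,\ \ 0\preceq D\preceq\Sigma\otimes I_N\big\}.\tag{1}$$
Thus $k_1$ is the Frisch rank. Since $k_N$ is subadditive, we may define
$$\kappa(\Sigma)=\lim_{N\to\infty}k_N/N=\inf_N k_N/N\le k_1 .$$

The *information rate* of an exact generator is
$$\frac1N I(\mathbf X;\mathbf Y)=\frac1{2N}\log\frac{|\Sigma|^N}{|D|}.$$
It is never below Wyner's common information $C(\Sigma)$, which is its minimum for $N=1$ [2]. Indeed, $\operatorname{diag}(\operatorname{tr}D_i/N)\preceq\Sigma$, and the determinant of this diagonal matrix is at least $|D|^{1/N}$.

*Remark 1:* Exact synthesis gains nothing from non-Gaussian variables, or from replacing $A\mathbf Y$ by a locally Lipschitz function of $\mathbf Y$, as long as the private noises are additive and independent. By Cramér's decomposition theorem the summands must be Gaussian, so (1) still applies.

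It is convenient to work with precision matrices.

**Lemma 1:** Let $\Omega\succ0$ be $nN\times nN$, and let $D=\bigoplus D_i\succeq0$ have range $E=\bigoplus E_i$. Let $\Lambda=(D|_E)^{-1}$, let $\Omega_E$ be the compression of $\Omega$ to $E$, and put $M=\Lambda-\Omega_E$. Then $\Omega^{-1}-D\succeq0$ if and only if $M\succeq0$, and the two matrices have the same nullity. Every symmetric block-diagonal $\Lambda$ on $E$ with $M\succeq0$ arises in this way.

*Proof:* Write $D=RR^{\mathsf T}$, where $R$ is $\Lambda^{-1/2}$ followed by the inclusion of $E$. The two matrices are congruent to $I-\Omega^{1/2}RR^{\mathsf T}\Omega^{1/2}$ and $I-R^{\mathsf T}\Omega R$. These have the same eigenvalues other than $1$, with multiplicity. Finally, $M\succeq0$ forces $\Lambda\succ0$. ∎

## III. Main Results

### A. The Square-Root Law

Theorem 1, proved in Appendix I, limits the gain for every covariance. The bound involves neither $n$ nor the block length.

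**Theorem 1:** Every $\Sigma\succ0$ satisfies
$$k_1\le\frac{\kappa^2}{8}+4\kappa^{5/3}.$$

Theorem 2, proved in Appendix II, attains the leading term. Let $N$ be odd with $2N-1<n$. Let $P_0$ be the orthogonal projection onto the constant vectors of $\mathbb R^n$, and let $P_1$ be the projection onto the discrete Fourier frequencies $\pm1,\dots,\pm(N-1)$. Put
$$\Sigma_{n,N}=I-\tfrac1nP_0+P_1 .$$

**Theorem 2:** The CMDFA solution for $\Sigma_{n,N}$ has rank $n-1$, and
$$k_1\ge n-4N+3,\qquad k_N\le n+2N(N-1).$$
The second bound is met by a generator with information rate at most
$$C(\Sigma_{n,N})+\frac{2N-1}{2(n-2N+1)}.$$

For $N=o(\sqrt n)$, therefore, $N$ independent samples need asymptotically no more latent variables than one sample.

**Corollary 1:** As $k_1\to\infty$, all covariances satisfy $\kappa\ge(1-o(1))\sqrt{8k_1}$. For every $n\ge9$, some $n\times n$ covariance has
$$k_1\ge n-\sqrt{8n}-1,\qquad \kappa\le\sqrt{8n}.$$
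The supremum of $k_1/\kappa$ over nondiagonal $n\times n$ covariances is $(1+o(1))\sqrt{n/8}$.

*Proof:* The first claim follows from Theorem 1. For the second, choose $N$ odd and within $1$ of $\sqrt{n/2}$. Then
$$\frac nN+2N-2=\sqrt{8n}-2+\frac{2\big(N-\sqrt{n/2}\big)^2}{N}\le\sqrt{8n}.$$
The third follows from the second and from $k_1/\kappa\le\min\{n/\kappa,\ \kappa/8+4\kappa^{2/3}\}$. ∎

*Remark 2:* The construction uses the fact that products of polynomials from an $N$-dimensional space can span only $2N-1$ dimensions. This is the extremal property of Reed–Solomon codes in the Kneser theorem for products of codes [14].

*Remark 3:* The matrix $\Sigma_{n,N}$ is within $1/n$ of a model with $2N-2$ factors, so Theorem 2 is a statement about exact synthesis. Gains this large also require special structure. Every submatrix of $\Sigma$ with disjoint row and column sets has rank at most $\kappa$, so almost every $\Sigma$ has $\kappa\ge\lfloor n/2\rfloor$.

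### B. Open Sets of Covariances

Smaller gains survive arbitrary small perturbations. Theorem 3, proved in Appendix III, shows that Reiersøl's obstruction already fails for two samples.

**Theorem 3:** Let $q\ge3$ and $n=q(q+1)/2$. There is a nonempty open set of covariances on which $\Sigma^{-1}$ has positive entries and
$$k_1=n-1,\qquad k_2/2\le n-q/2 .$$

This saving has order $\sqrt n$, which is consistent with Ledermann's count. The next result, proved in Appendix IV, goes beyond that count by allowing a very small error. The *divergence* of a generator is the Kullback–Leibler divergence of its whole output block from $\mathcal N(0,\Sigma\otimes I_N)$. It is not divided by $N$.

**Theorem 4:** Let $t\ge1$ be an integer, let $m\ge2$ be a power of two, and let $n=(3t+1)m$. There is an open cube $\mathcal O$ of $n\times n$ covariances, of side $2n^{-12}$, with the following properties.

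(a) Every $\Sigma\in\mathcal O$ has a generator of block length $3m^t$ with $n-n/(9t+3)$ latent variables per sample and divergence at most $n^{-t}$.

(b) For all $\Sigma\in\mathcal O$ outside a set of relative volume at most $4^{-n}$, every generator of block length one with at most $n-2\sqrt n$ latent variables has divergence at least $n^{-60}$.

*Remark 4:* Fix $t>60$ and let $m$ grow. At precision $n^{-t}$, blocks save a constant fraction of the $n$ latent variables throughout $\mathcal O$. Single samples save fewer than $2\sqrt n$ on nearly all of $\mathcal O$. The numerical exponents have not been optimized.

### C. Markov Chains and Trees

The concentration graph of $\Sigma$ has an edge $ij$ whenever $K_{ij}\ne0$. Theorem 5, proved in Appendix V, shows that the lack of room for dimension reduction observed in [2] persists at every block length.

**Theorem 5:** Suppose the concentration graph is a tree with vertex cover number $\tau$. Then $k_N=N\tau$ for all $N$. Every exact generator with finite information rate has at least $N(n-1)$ latent variables.

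*Remark 5:* The CMDFA solution is rank deficient [2], so for a tree its rank is exactly $n-1$. The value $n-2$ allowed in [2] does not occur. The case $N=1$ also follows from the known nullity bound for positive semidefinite matrices on trees [15].

## IV. Conclusion

For linear Gaussian generators, Wyner's common information is additive over samples, while the number of latent variables is not. Exact block synthesis can reduce $k_1$ latent variables to about $\sqrt{8k_1}$ per sample, and no further. The extremal examples achieve this within $O(n^{-1/2})$ nats of Wyner's rate.

Theorem 4 leaves a nonzero error for each fixed $n$. We have not determined whether *exact* block synthesis can beat Ledermann's bound on an open set.

## Appendix I: Proof of Theorem 1

We first prove a lemma on spaces of matrices, and then use it to turn a block generator into a generator for one sample.

A *circuit* of a family of vectors is a minimal dependent subfamily. The connected components of the associated matroid have linearly independent spans. We use the following theorem of Seymour, published in [16]:

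*If $C$ is a largest circuit of a connected matroid $\mathcal M$, then every circuit of the contraction $\mathcal M/C$ has fewer than $|C|$ elements.*

For vectors, contraction means passing to the quotient by the span of $C$.

**Lemma 2:** Let $r\ge1$, and let $\Phi$ be a linear map from $\mathbb R^r$ to a space of real matrices with $N$ columns. Let $(u_i)$ be a finite family in $\mathbb R^r$ with $\operatorname{rank}\Phi(u_i)\le\delta_iN$. Then some subspace $F\subseteq\mathbb R^r$ satisfies $\operatorname{rank}\Phi(u)<N$ for all $u\in F$, and
$$\#\{i:u_i\notin F\}\le\Big(\frac r2+2r^{2/3}\Big)\sum_i\delta_i .$$

*Proof:* For a subspace $F$, let $\mathcal C(F)$ and $\mathcal R(F)$ be the spans of all columns and of all rows of the matrices in $\Phi(F)$. Put
$$g(F)=\frac{\dim\mathcal C(F)+\dim\mathcal R(F)}{2N}.$$
If $g(F)<1$, then every matrix in $\Phi(F)$ has rank below $N$. Clearly
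$$g(F+\mathbb Ru_i)\le g(F)+\delta_i.\tag{2}$$

A circuit costs half as much. If $(u_i)_{i\in C}$ is a circuit in $\mathbb R^r/F$, then
$$g\big(F+\operatorname{span}(u_i)_{i\in C}\big)\le g(F)+\tfrac12\sum_{i\in C}\delta_i.\tag{3}$$
Related inequalities for rank-one tensors appear in [14], [17]. To prove (3), choose coefficients $c_i\neq0$ with $\sum_Cc_iu_i\in F$, and take rank factorizations $\Phi(u_i)=G_iH_i$. Let $\Pi_c$ and $\Pi_r$ project onto $\mathcal C(F)^\perp$ and $\mathcal R(F)^\perp$. Form $G$ by placing the matrices $c_i\Pi_cG_i$ side by side, and form $H$ by stacking the matrices $H_i\Pi_r$. Then $GH=0$, so
$$\operatorname{rank}G+\operatorname{rank}H\le N\sum_{i\in C}\delta_i.$$
These two ranks are the increments of $\dim\mathcal C$ and $\dim\mathcal R$, which proves (3).

Put $\theta=(r/2+2r^{2/3})^{-1}$, and call $u_i$ *light* if $\delta_i\le\theta$. We build $F$ in two stages.

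*Stage 1.* Start with $F=0$. Consider the matroid of the light vectors that are nonzero in $\mathbb R^r/F$. While it has a component of rank greater than $r^{2/3}$, add to $F$ the span of a largest circuit of that component.

The other components are unaffected. The chosen component is replaced by descendants whose ranks have a smaller sum and whose circuits, by Seymour's theorem, are strictly shorter than the chosen one. A step that raises $\dim F$ by $s\ge1$ uses a circuit of size $s+1$. By (3), it raises $g$ by at most $\theta(s+1)/2$.

At most $r^{2/3}$ steps have $s>r^{1/3}$. For each fixed $s\le r^{1/3}$, none of the components treated with that value of $s$ descends from another. Their ranks therefore sum to at most $r$, so there are at most $r^{1/3}$ of them. Hence there are at most $2r^{2/3}$ steps in all, and the resulting subspace $F_0$ satisfies
$$g(F_0)\le\theta\big(\tfrac12\dim F_0+r^{2/3}\big).$$

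*Stage 2.* Each remaining component has rank at most $r^{2/3}$. Split the components greedily into two groups whose total ranks $r_1,r_2$ differ by at most $r^{2/3}$. Note that $r_1+r_2\le r-\dim F_0$.

Draw $\xi$ uniformly from $[0,\theta]$. Add to $F_0$ the vectors of the first group with $\delta_i\le\xi$, and those of the second group with $\delta_i\le\theta-\xi$. Call the span $F$. Applying (2) to a basis, modulo $F_0$, of the vectors added from each group gives
$$g(F)\le g(F_0)+\xi r_1+(\theta-\xi)r_2\le\theta\big(\tfrac r2+\tfrac32r^{2/3}\big)<1 .$$
Each $u_i$ lies outside $F$ with probability at most $\delta_i/\theta$. This includes the vectors that are not light, for which $\delta_i/\theta>1$. Some value of $\xi$ therefore omits at most $\sum_i\delta_i/\theta$ vectors. ∎

*Proof of the theorem.* Fix $N$, put $\kappa_N=k_N/N$, and let $D$ attain (1). Let $r$ be the largest rank of a submatrix $\Sigma_{ST}$ with $S\cap T=\emptyset$. If $r=0$, then $\Sigma$ is diagonal and $k_1=0$. Otherwise choose disjoint sets $S,T$ of size $r$ with $\Sigma_{ST}$ invertible. Put $W=S\cup T$, and let $U$ be the complement of $W$.

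*Step 1: The blocks $D_i$ are close to scalar matrices in rank.* As in Albert's analysis of a single sample [18], we have
$$\Sigma_{UU}-\Sigma_{UT}\Sigma_{ST}^{-1}\Sigma_{SU}=\operatorname{diag}(d_i)_{i\in U}\tag{4}$$
for some numbers $d_i$. Indeed, a nonzero off-diagonal entry $(i,j)$ would make $\Sigma_{S\cup\{i\},T\cup\{j\}}$ invertible.

Put $\delta_i=\operatorname{rank}(D_i-d_iI)/N$. Take the submatrix of $\Sigma\otimes I-D$ with block rows $S\cup U$ and block columns $T\cup U$. By (4), the Schur complement of $\Sigma_{ST}\otimes I$ in it is $\bigoplus_{i\in U}(d_iI-D_i)$. Hence
$$r+\sum_{i\in U}\delta_i\le\kappa_N.\tag{5}$$

*Step 2: Feasibility is governed by a form of rank at most $r$.* Let
$$\bar\Sigma=\Sigma_{UU}-\Sigma_{UW}\Sigma_{WW}^{-1}\Sigma_{WU}=(K_{UU})^{-1}.$$
By (4), the columns of $\bar\Sigma-\operatorname{diag}(d)$ lie in the column space of $\Sigma_{UW}$. Therefore
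$$\operatorname{rank}\big(\bar\Sigma-\operatorname{diag}(d)\big)\le r.\tag{6}$$
It follows that $I-K_{UU}\operatorname{diag}(d)$ has rank at most $r$. Restricting to $U_+=\{i\in U:d_i>0\}$ and rescaling the columns, the same holds for
$$Q=\operatorname{diag}(1/d_i)_{i\in U_+}-K_{U_+U_+}.$$
Write $Q_{ij}=u_i^{\mathsf T}Ju_j$, with $u_i\in\mathbb R^r$ and $J$ symmetric.

For $i\in U_+$, let $V_i=\ker(D_i-d_iI)$. The matrix $\Lambda$ of Lemma 1 acts on $V_i$ as $1/d_i$. Thus
$$\sum_{i,j\in U_+}Q_{ij}\langle v_i,v_j\rangle\ge0\qquad\text{whenever }v_i\in V_i.$$
Equivalently, $J\otimes I_N$ is positive semidefinite on the subspace $\mathcal V=\sum_iu_i\otimes V_i$.

*Step 3: Passing to one sample.* Define $\Phi(u):\mathbb R^N\to(\mathbb R^r\otimes\mathbb R^N)/\mathcal V$ by $e\mapsto u\otimes e$. Since $\Phi(u_i)$ vanishes on $V_i$, its rank is at most $\delta_iN$. Let $F$ be the subspace given by Lemma 2.

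For each $u\in F$ there is $e\ne0$ with $u\otimes e\in\mathcal V$, so $u^{\mathsf T}Ju\ge0$. Consequently $Q_{BB}\succeq0$ for $B=\{i\in U_+:u_i\in F\}$.

Let $\hat D$ be the diagonal matrix with entries $d_i$ on $B$ and zeros elsewhere. Lemma 1 gives $\Sigma-\hat D\succeq0$. Taking the Schur complement of $\Sigma_{WW}$ and using (6), we obtain
$$k_1\le\operatorname{rank}(\Sigma-\hat D)\le3r+\#\{i\in U\setminus B:d_i\ne0\}.$$
An index with $d_i<0$ has $\delta_i=1$, because $D_i\succeq0$. Lemma 2 and (5) now give
$$k_1\le3r+\big(\tfrac r2+2r^{2/3}\big)(\kappa_N-r).$$
Since $1\le r\le\kappa_N$, we have
$$\tfrac r2(\kappa_N-r)\le\kappa_N^2/8,\qquad 2r^{2/3}(\kappa_N-r)\le\kappa_N^{5/3},\qquad 3r\le3\kappa_N^{5/3}.$$
Letting $N\to\infty$ completes the proof. ∎

## Appendix II: Proof of Theorem 2

Write $\Sigma=\Sigma_{n,N}$ and $\omega_i=2\pi i/n$.

*The CMDFA solution.* Testing $D\preceq\Sigma$ on the constant vector gives $\operatorname{tr}D/n\le1-1/n$. The matrix $D^*=(1-1/n)I$ is feasible, so it is the unique optimum by the arithmetic–geometric mean inequality. The kernel of $\Sigma-D^*$ consists of the constant vectors, so the rank is $n-1$.

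*One sample.* Let $D\preceq\Sigma$ be diagonal, and put $B=\{i:D_{ii}=1\}$. The matrix $R=P_1-P_0/n$ has rank $2N-1$, and $R_{BB}\succeq0$.

A nonzero trigonometric polynomial of degree at most $N-1$ has at most $2N-2$ zeros on the circle. So if $|B|\ge2N-1$, then $P_0+P_1$ maps the vectors supported on $B$ onto its whole range. Some such vector $x$ would have $P_1x=0$ and $P_0x\ne0$, giving $x^{\mathsf T}Rx<0$. Thus $|B|\le2N-2$, and
$$\operatorname{rank}(\Sigma-D)\ge\operatorname{rank}(I-D)-\operatorname{rank}R\ge n-4N+3 .$$

*A block of $N$ samples.* Write $N=2h+1$, and define the unit vectors
$$a(\omega)=N^{-1/2}\big(1,\sqrt2\cos\omega,\sqrt2\sin\omega,\dots,\sqrt2\cos h\omega,\sqrt2\sin h\omega\big)^{\mathsf T}.$$
Let $\Pi=\bigoplus_ia(\omega_i)a(\omega_i)^{\mathsf T}$, an orthogonal projection of rank $n$. Take
$$D=I-\gamma\Pi,\qquad \gamma=\frac N{n-N+1}<1.$$
Then $D\succ0$, and
$$L:=\Sigma\otimes I-D=\gamma\Pi+P_1\otimes I-\tfrac1nP_0\otimes I .$$

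For $x\in\mathbb R^n\otimes\mathbb R^N$, put $x_j=(P_j\otimes I)x$. The matrix $a(\omega)a(\omega)^{\mathsf T}$ is a trigonometric polynomial of degree at most $N-1$ with constant term $I/N$. Therefore
$$\Pi x_0=x_0/N+y,\qquad y\in\operatorname{range}(P_1\otimes I).\tag{7}$$
This gives $|\Pi x_0|^2=\langle x_0,\Pi x_0\rangle=|x_0|^2/N$ and $|y|^2=(N-1)|x_0|^2/N^2$. Hence
$$|x_0|^2=\langle x_0,x\rangle=N\langle\Pi x_0,\Pi x\rangle-N\langle y,x_1\rangle\le|x_0|\big(\sqrt N\,|\Pi x|+\sqrt{N-1}\,|x_1|\big).$$
By the Cauchy–Schwarz inequality,
$$|x_0|^2\le\Big(\frac N\gamma+N-1\Big)\big(\gamma|\Pi x|^2+|x_1|^2\big)=n\big(\gamma|\Pi x|^2+|x_1|^2\big).$$
Thus $L\succeq0$.

By (7), the range of $P_0\otimes I$ lies in the sum of the ranges of $\Pi$ and $P_1\otimes I$. It follows that $\operatorname{rank}L\le n+2N(N-1)$.

Finally, $|D|=(1-\gamma)^n$. The information rate therefore exceeds $C(\Sigma)$ by
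$$\frac n2\Big[\log\Big(1-\frac1n\Big)-\frac{\log(1-\gamma)}N\Big]\le\frac n2\Big[\frac{\gamma}{N(1-\gamma)}-\frac1n\Big]=\frac{2N-1}{2(n-2N+1)}.\qquad∎$$

## Appendix III: Proof of Theorem 3

Index the terminals by the points $a\in\{1,\dots,q\}$ and by the unordered pairs $w=\{a,b\}$ of distinct points. Choose distinct unit vectors $\ell_a\in\mathbb R^2$ with positive inner products. For $a<b$, let $\ell_{\{a,b\}}$ be the unit vector along $\ell_a-\ell_b$.

Apply Lemma 1 with $N=2$ and $E_i=\mathbb R\ell_i$. The matrix $M$ then has a freely chosen diagonal $(\mu_i)$ and off-diagonal entries $-G_{ij}$, where $G_{ij}=K_{ij}\langle\ell_i,\ell_j\rangle$.

Let $K^0$ have diagonal entries $n$. Let its off-diagonal entries be $1$ between two points, $1$ between a pair and each of its members, and $0$ otherwise. Then $K^0\succ0$ by diagonal dominance.

At $K=K^0$, the block of $M$ indexed by pairs is $\operatorname{diag}(\mu_w)$. Its Schur complement has off-diagonal entries
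$$-G_{ab}-G_{aw}G_{wb}/\mu_w,\qquad w=\{a,b\}.$$
Since $G_{ab}>0$ and $G_{aw}G_{wb}<0$, these entries all vanish for suitable $\mu_w>0$. Their Jacobian with respect to $(\mu_w)$ is diagonal and nonsingular.

By the implicit function theorem, for every $K$ near $K^0$ we can keep the pair block positive definite and make its Schur complement diagonal. Choosing the $\mu_a$ then makes the Schur complement zero. Thus $M\succeq0$ has nullity $q$, and $k_2\le2n-q$.

This neighbourhood of $K^0$ contains a nonempty open set of matrices with positive entries. For these, every matrix $M$ in Lemma 1 with $N=1$ has strictly negative off-diagonal entries. Its smallest eigenvalue is simple by the Perron–Frobenius theorem, so $k_1\ge n-1$. The choice $D=\lambda_{\min}(\Sigma)I$ gives equality. ∎

## Appendix IV: Proof of Theorem 4

The idea is to exchange the terminal index with part of the time index. A perturbation that couples different terminals then acts within single terminals, where private noise can cancel it. The exchange uses the standard identities for controlled-NOT and Hadamard gates [19]. The expansion in Step 2 is of the kind used for perturbation gadgets [20].

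*The cube.* Divide the terminals into $3t+1$ layers of size $m$: a central layer $0$, and layers $(p,1),(p,2),(p,3)$ for each $p\in[t]=\{1,\dots,t\}$. Index each layer by the binary vectors of length $\log_2m$. Let $H$ be the symmetric orthogonal matrix with entries $H_{\alpha\beta}=(-1)^{\alpha\cdot\beta}/\sqrt m$.

Let $K^0=nI+A$, where $A$ is symmetric. The block of $A$ between layers $0$ and $(p,1)$ is $I_m$. The blocks between $(p,1)$ and $(p,2)$, and between $(p,2)$ and $(p,3)$, are $H$. All other blocks vanish. Since $\|A\|\le t+1$ and $n\ge6t+2\ge8$, we have $6I\preceq K^0\preceq2nI$.

Let $\mathcal O$ consist of the symmetric matrices whose entries differ from those of $(K^0)^{-1}$ by less than $n^{-12}$. Every $\Sigma\in\mathcal O$ satisfies $\Sigma\succeq I/(4n)$. Hence
$$\|K-K^0\|\le8n^2\cdot n^{-11}\le n^{-8},\qquad K\succeq5I.\tag{8}$$

### Proof of (a)

*Step 1: A generator for $K^0$.* Split $\mathbb R^N$, where $N=3m^t$, into three *slots*, each a copy of $(\mathbb R^m)^{\otimes t}$. In Lemma 1, let $E_i$ be the sum of the slots assigned to the layer of terminal $i$:

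| Layer | $0$ | $(p,1)$ | $(p,2)$ | $(p,3)$ |
|---|---|---|---|---|
| Slots | 1 | 1, 2 | 2, 3 | 3 |

A *port* is a layer together with one of its slots. The $5t+1$ ports form a tree, with the central port $0$ at its root and $t$ arms of five ports each. Each arm is ordered by layer and then by slot.

A vector $x\in E$ has one component $x_a\in V=(\mathbb R^m)^{\otimes(t+1)}$ for each port $a$. Call the tensor factors *registers* $0,\dots,t$. Register $0$ is the index of the terminal within its layer. An operator on $V$ that preserves the value of register $0$ is thus block diagonal over terminals.

Label the basis vectors of $V$ by $(\alpha_0,\dots,\alpha_t)$. Let $C_p$ replace $\alpha_p$ by $\alpha_p+\alpha_0$ modulo two, let $Z_p$ multiply by $(-1)^{\alpha_0\cdot\alpha_p}$, and let $H$ act on register $0$. Put $T_0=I$, and assign to the five ports of arm $p$ the orthogonal operators
$$T_a=I,\quad C_p,\quad HC_p,\quad Z_pHC_p,\quad HZ_pHC_p .$$

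Write $x_a=T_ay_a$, and consider the quadratic form $\sum|y_a-y_b|^2$, summed over the edges of the tree. Its cross terms between different layers are exactly those of $-(K^0\otimes I)_E$. Its cross terms within a layer are block diagonal, because $C_p$ and $Z_p$ preserve $\alpha_0$. This form therefore equals $\Lambda^0-(K^0\otimes I)_E$ for a symmetric block-diagonal $\Lambda^0$.

The operator $HZ_pH$ adds $\alpha_p$ to $\alpha_0$. So at the tip $a$ of arm $p$, the operator $T_a$ sends $(\alpha_0,\alpha_p)$ to $(\alpha_p,\alpha_0+\alpha_p)$. If a symmetric operator $B_p$ on $V$ acts trivially on register $p$, then $T_aB_pT_a^{\mathsf T}$ preserves the value of register $0$. We may therefore add the term $y_a^{\mathsf T}B_py_a$ to $\Lambda^0$ and keep it block diagonal.

*Step 2: The effect of a perturbation.* Replace $K^0$ by $K$, add such terms at all tips, and call the resulting block-diagonal matrix $\Lambda$. In the variables $y$, the form $M=\Lambda-(K\otimes I)_E$ is
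$$\sum|y_a-y_b|^2+y^{\mathsf T}Py,\qquad P=\mathcal B-\mathcal E .$$
Here $\mathcal B$ has the block $B_p$ at the tip of arm $p$ and is zero elsewhere. The block $\mathcal E_{ab}$ vanishes unless $a$ and $b$ use the same slot. In that case it equals $T_a^{\mathsf T}(\Delta_{ab}\otimes I)T_b$, where $\Delta_{ab}$ is the block of $K-K^0$ between their layers.

Thus $\|\mathcal E_{ab}\|\le n^{-8}$. Moreover, $\mathcal E_{ab}$ acts only on register $0$ and on the at most two registers indexed by the arms of $a$ and $b$.

Substitute $y_a=y_0+w_a$, with $w_0=0$. Let $\Gamma$ be the inverse of the tree Laplacian with its central row and column deleted, extended by zeros. Its entry for positions $i,j$ on the same arm is $\min(i,j)$, and its other entries vanish. The entries of $\Gamma$ sum to $55t$.

If $\|\Gamma\|\|P\|<1$, then the $w$-block of $M$ is positive definite. Its Schur complement is the following operator on $V$:
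$$S=\sum_{j\ge0}\mathbf 1^{\mathsf T}P(-\Gamma P)^j\mathbf 1=\sum_pB_p-\sum_{a,b}\mathcal E_{ab}+R.\tag{9}$$
Here $\mathbf 1$ is the all-ones vector on the ports, and $R$ is the sum of the terms with $j\ge1$.

*Step 3: Cancelling every term that misses a register.* Consider families $f=(f_J)_{J\subseteq[t]}$, where $f_J$ is an operator acting only on the registers $\{0\}\cup J$. Define
$$(fg)_J=\sum_{J_1\cup J_2=J}f_{J_1}g_{J_2},\qquad \|f\|_*=\sum_Jn^{|J|}\|f_J\|.$$
These families form a Banach algebra, and $f\mapsto\sum_Jf_J$ is a contractive homomorphism into the operators on $V$. For matrices over this algebra we use the sum of the norms of the entries, which is also submultiplicative.

Regard $\mathcal E_{ab}$ as a family with one component, indexed by the arms of $a$ and $b$. Then
$$\|\mathcal E\|_*\le(5t+1)^2n^2n^{-8}\le\varepsilon:=n^{-4}.$$

Let $f$ have symmetric components, with $f_{[t]}=0$ and $\|f\|_*\le2\varepsilon$. Assign each $f_J$ to $B_p$, where $p$ is the least element of $[t]\setminus J$. Then $B_p$ acts trivially on register $p$, as required. Also $\sum_pB_p=f$ and $\|P\|_*\le3\varepsilon$.

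Since $55t\cdot3\varepsilon\le1/4$, the series $R=R(f)$ converges in the algebra and has symmetric components. Its norm is at most $3\varepsilon\sum_{j\ge1}4^{-j}=\varepsilon$. Its Lipschitz constant in $f$ is at most $\sum_{j\ge1}(j+1)4^{-j}=7/9$.

Let $\pi$ delete the component indexed by $[t]$. The map
$$f\longmapsto\pi\Big(\sum_{a,b}\mathcal E_{ab}-R(f)\Big)$$
is then a contraction of the set of admissible $f$ into itself. At its fixed point, the right side of (9) has only the component indexed by $[t]$, and its norm is at most $2\varepsilon$. The corresponding operator therefore satisfies
$$\|S\|\le2n^{-t-4}.$$

*Step 4: The generator.* Let $\Omega$ be $K\otimes I_N$ with $S$ added on the central port. It is positive definite by (8). The form $\Lambda-\Omega_E$ has a positive definite $w$-block and zero Schur complement. It is thus positive semidefinite with nullity $m^{t+1}=Nm/3$.

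By Lemma 1, $\mathcal N(0,\Omega^{-1})$ is the output of a generator with $n-m/3=n-n/(9t+3)$ latent variables per sample.

At most $m^{t+1}$ eigenvalues $\mu$ of $(\Sigma\otimes I)\Omega$ differ from $1$, each by at most $\|S\|$. The divergence is
$$\frac12\sum_\mu\Big(\frac1\mu-1+\log\mu\Big)\le\sum_\mu\frac{(\mu-1)^2}{2\mu}\le m^{t+1}\|S\|^2\le n^{-t}.$$

### Proof of (b)

This is a quantitative form of Ledermann's count. Let $\Sigma$ be uniform on $\mathcal O$, and put $\eta=n^{-30}$ and $q=\lceil2\sqrt n\rceil$.

Suppose a covariance $\hat\Sigma$ with at most $n-q$ factors satisfies $\|\hat\Sigma-\Sigma\|\le\eta$. Its noise variances lie in $[0,1]$. Round them to multiples of $\eta$, obtaining one of at most $(2/\eta)^n$ diagonal matrices $D$. Then $|(\Sigma-D)x|\le2\eta|x|$ on some $q$-dimensional subspace.

Take a basis matrix of this subspace, and choose a row set $J$ giving a $q\times q$ minor of largest absolute value. By Cramer's rule, the basis $Y$ normalized by $Y_J=I_q$ has entries in $[-1,1]$. Thus
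$$Y_J=I_q,\qquad\|Y\|\le n,\qquad\|(\Sigma-D)Y\|\le2n\eta.\tag{10}$$

Fix $D$ and $J$. Suppose $\Sigma$ and $\tilde\Sigma$ agree outside the $J\times J$ block and satisfy (10) with $Y$ and $\tilde Y$. Then
$$(\Sigma-\tilde\Sigma)_{JJ}=\tilde Y^{\mathsf T}(\Sigma-D)Y-\tilde Y^{\mathsf T}(\tilde\Sigma-D)Y$$
has norm at most $4n^2\eta$. Given the other entries, each of the $q(q+1)/2\ge2n$ free entries of this block is therefore confined to an interval of length $4n^2\eta$.

A union bound over $D$ and $J$ shows that such a $\hat\Sigma$ exists with probability at most
$$(4/\eta)^n\,(2n^{14}\eta)^{2n}=(16/n^2)^n\le4^{-n}.$$

Outside this event, every $\hat\Sigma$ with at most $n-q$ factors has $\|\hat\Sigma-\Sigma\|>\eta$. Since $\|\Sigma\|\le1/5$, some eigenvalue $\lambda$ of $\Sigma^{-1}\hat\Sigma$ satisfies $|\lambda-1|\ge5\eta$. The divergence is then at least
$$\tfrac12(\lambda-1-\log\lambda)\ge(5\eta)^2/8\ge n^{-60}.\qquad∎$$

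## Appendix V: Proof of Theorem 5

Take an independent set of size $n-\tau$. In Lemma 1 with $N=1$, put $E_i=\mathbb R$ and $\Lambda_i=K_{ii}$ on this set, and $E_i=0$ elsewhere. Then $M=0$, so $k_1\le\tau$ and $k_N\le N\tau$.

For the reverse inequality, let $S,T$ be the two colour classes of the tree. Since $\Sigma_{ST}=-K_{SS}^{-1}K_{ST}\Sigma_{TT}$, we have
$$k_N\ge N\operatorname{rank}\Sigma_{ST}=N\operatorname{rank}K_{ST}.$$
By König's theorem, the tree has a matching of size $\tau$. A forest has at most one perfect matching, so the corresponding $\tau\times\tau$ minor of $K_{ST}$ has exactly one nonzero term. Hence $k_N\ge N\tau$.

If the information rate is finite, then $D\succ0$ and $M=D^{-1}-K\otimes I\succeq0$. Let $v\in\ker M$ have $v_i=0$, and let $j$ be a neighbour of $i$. Let $\tilde v$ agree with $v$ on the branch at $i$ that contains $j$, and vanish elsewhere.

Then $M\tilde v$ vanishes on that branch, so $\tilde v^{\mathsf T}M\tilde v=0$. Since $M\succeq0$, this gives $M\tilde v=0$. Block row $i$ now reads $K_{ij}v_j=0$, so $v_j=0$. By connectivity, $v=0$.

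A null vector of $M$ is therefore determined by one of its blocks, and the nullity is at most $N$. Lemma 1 gives $\operatorname{rank}(\Sigma\otimes I-D)\ge N(n-1)$. ∎
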